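\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\env}{\operatorname{env}}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}
\title{The Oracle Complexity of Group-Sparse Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a universal constant factor, how many evaluations of a smooth convex function a deterministic method needs in order to minimize the sum of that function and a group lasso regularizer. The answer covers every number of groups, group size and regularization weight, from low to high accuracy. With $m$ groups of size $d$, weight $\lambda$, gradient Lipschitz constant $L$, and a solution whose group norms sum to at most $R$, each digit of accuracy eventually costs $\Theta(m+\min\{md,(dLR/\lambda)^{1/3},(LR/\lambda)^{1/2}\})$ gradients. Convergence is thus linear in any dimension, without strong convexity, an error bound or nondegeneracy. The optimal method also adapts to an unknown support. If all but $s$ groups have complementarity slack at least $\delta$, it pays only for a problem with $s$ groups and for solving the full problem to accuracy $\delta R$. As $\delta\to0$, support identification costs $\Theta((LR/\delta)^{1/3})$ gradients. The lower bounds hold for every local oracle, and so apply to Newton-type methods as well.
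\end{abstract}

\section{Introduction}\label{sec.intro}

Let $f:\R^n\to\R$ be convex with an $L$-Lipschitz gradient. Partition the variables into $m$ groups of size at most $d$, write $x_{(i)}$ for the subvector of $x$ in group $i$, and fix weights $\lambda_i\ge\lambda>0$. Our subject is the number of evaluations of $f$ needed to find an \emph{$\epsilon$-solution}, meaning a point with objective value within $\epsilon$ of optimal, of
\begin{equation}\label{prob}
\min_{x\in\R^n}F(x):=f(x)+r(x),\qquad r(x):=\sum_{i=1}^m\lambda_i\|x_{(i)}\|.
\end{equation}

Curtis, Dai and Robinson~\cite{CDR} built a method for \eqref{prob} on two expectations: the groups that vanish at a solution can be identified early, and the problem in the remaining groups can then be solved quickly. Their experiments support both. Their worst-case bound, however, is weaker than that of the proximal gradient (PG) method, and their fast rate is local and requires strong convexity and nondegeneracy. This leaves open how much support identification and subspace acceleration can gain in the worst case.

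To state our answer, suppose that the group norms of some solution sum to at most $R$, and define
\[
K:=\frac{LR^2}{\epsilon},\qquad \kappa:=\min\Big\{K,\frac{LR}{\lambda}\Big\},\qquad \chi_d(a):=\min\{(da)^{1/3},a^{1/2}\},
\]
\begin{equation}\label{def.N}
\Nc_{m,d}(\epsilon):=m\log\Big(1+\frac{K^{1/3}}{m}\Big)+md\log\Big(1+\frac{\chi_d(\kappa)}{md}\Big)+\min\{md,\chi_d(\kappa)\}\log\frac K\kappa .
\end{equation}
Our first result is that the oracle complexity of \eqref{prob} is $\Theta(\Nc_{m,d}(\epsilon))$ whenever $K\ge5000$ (Theorem~\ref{thm.sharp}). For example, $O((m+\sqrt{LR/\lambda})\log K)$ gradients suffice however large the groups are.

Our second result concerns the support. Suppose that all but $s$ groups satisfy the optimality condition for a zero group with slack at least $\delta$. Without knowing $s$ or $\delta$, the same method uses
\begin{equation}\label{adaptive}
O\big(\Nc_{s,d}(\epsilon)+\Nc_{m,d}(\max\{\epsilon,\delta R\})\big)
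\end{equation}
gradients (Theorem~\ref{thm.upper}). When the number and sizes of the groups are unrestricted, this gives
\begin{equation}\label{three}
\Big(\frac{LR^2}{\max\{\epsilon,\delta R\}}\Big)^{1/3}+s\log\Big(1+\frac{K^{1/3}}{s}\Big)+\sqrt\kappa\,\Big(1+\log\frac K\kappa\Big),
\end{equation}
which is again optimal up to a universal constant (Theorem~\ref{thm.margin}). The three terms are the costs of finding the active groups, their norms, and their directions.

The upper bounds rest on three ideas. First, the curvature of $r$ confines every near-optimal point of a cutting-plane model to a neighborhood of a known subspace with one dimension per group. Second, subtracting a small concave \emph{credit} from the regularizer forces the model to rule out most of those dimensions too. Third, a center-of-gravity method can search the subspace and its neighborhood together, so that their costs add. We count oracle calls only. Between calls the method solves convex programs and computes means of log-concave densities, and we do not claim that it is practical.

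\subsection{State-of-the-art methods}

\textbf{First-order methods.} Accelerated PG methods need $O(\sqrt K)$ gradients~\cite{BT,Nes}. Linear rates are known for structured losses under error bounds~\cite{ZS}, with constants that depend on the data. For Euclidean-smooth functions on the $\ell_1$ ball, the order $K^{1/3}$ was recently attained by Ouyang~\cite{Ouy} for quadratics, and up to logarithmic factors in general by Mart\'inez-Rubio et al.~\cite{MBGM} and Loginov et al.~\cite{Log}; see also~\cite{BGMM}. These are the closest results to ours. They correspond to the case $d=1$, $m\to\infty$ of \eqref{def.N}, in which neither the curvature of $r$ nor the support plays a role.

\textbf{Second-order methods and identification.} Reduced-space and proximal Newton methods~\cite{CDR,LSS} converge superlinearly near a sufficiently regular solution. Nutini, Schmidt and Hare~\cite{NSH} bound the identification time of the PG method under strong convexity, and D\'iaz et al.~\cite{Diaz} treat degenerate primal-dual problems under metric subregularity. To read off the support we use the safe screening test of~\cite{NFGS}.

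\textbf{Cutting-plane methods.} The center-of-gravity method needs $O(n\log(1/\epsilon))$ calls~\cite{NY}. If a small block of variables is given and the objective is strongly convex in the others, one can nest an accelerated method inside a cutting-plane method~\cite{Gla}, which multiplies their costs; see~\cite{FG} for recent progress on saddle-point problems of this type. Problem~\eqref{prob} supplies neither the block nor the strong convexity. We borrow phases with certified gaps from bundle-level methods~\cite{LNN,Lan}, the coupling of a gradient step with a second method from~\cite{AO,BL}, and log-concave posteriors and their analysis by change of measure from online learning~\cite{GNT,KN}. Our lower bounds build on resisting oracles~\cite{NY} and local smoothing~\cite{GN}.

\subsection{Notation and assumptions}

The Euclidean norm is $\|\cdot\|$, and $a_+:=\max\{a,0\}$. All constants hidden in $O$, $\Omega$ and $\Theta$ are universal. An oracle call at $z$ returns $f(z)$ and $\nabla f(z)$, and hence the linearization $\ell_z(x):=f(z)+\ip{\nabla f(z)}{x-z}$. We make one standing assumption.

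\begin{assumption}\label{ass}
The function $f$ is convex, $\nabla f$ is $L$-Lipschitz on $\R^n$, and \eqref{prob} has a solution $x^*$ with $\sum_i\|x^*_{(i)}\|\le R$. The regularizer and the positive numbers $L$ and $R$ are known.
\end{assumption}

Let $F^*:=F(x^*)$. The \emph{slack} of group $i$ is $\delta_i:=\lambda_i-\|\nabla_{(i)}f(x^*)\|$. It is nonnegative, and it is zero on the support $\Sc_*:=\{i:x^*_{(i)}\ne0\}$. For $\delta>0$ we set $s(\delta):=|\{i:\delta_i<\delta\}|$.

\subsection{Organization}

Section~\ref{sec.prelim} collects elementary tools. The method is stated in Section~\ref{sec.alg} and analyzed in Section~\ref{sec.analysis}. Section~\ref{sec.lower} proves the matching lower bounds, and Section~\ref{sec.conc} lists what remains open.

\section{Preliminaries}\label{sec.prelim}

The lemmas of this section are proved in Appendix~\ref{app}. We attach a radial variable $t_i$ to each group and work with pairs $w=(x,t)$ in the compact convex set
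\[
\Cc:=\Big\{(x,t)\in\R^n\times\R^m:\ \|x_{(i)}\|\le t_i\text{ for all }i,\ \sum_it_i\le R\Big\}.
\]
The \emph{lift} of $x$ is the pair with $t_i=\|x_{(i)}\|$, and $\Lambda(t):=\sum_i\lambda_it_i$. Given a continuous convex function $h$ on $\R^m_+$ and $z\in\R^n$, a PG update and its gradient mapping are
\begin{equation}\label{def.pg}
w^+=(x^+,t^+)\in\operatorname*{argmin}_{(x,t)\in\Cc}\big\{\ell_z(x)+h(t)+\tfrac L2\|x-z\|^2\big\},\qquad G:=L(z-x^+).
\end{equation}
We begin with two standard inequalities, written in these variables.

\begin{lemma}\label{lem.pg}
For all $(x,t)\in\Cc$,
\begin{align}
f(x^+)+h(t^+)&\le\ell_z(x)+h(t)+\ip G{z-x}-\tfrac1{2L}\|G\|^2,\label{pg}\\
f(x)+\Lambda(t)-F^*&\ge\textstyle\sum_i\delta_it_i+\tfrac1{2L}\|\nabla f(x)-\nabla f(x^*)\|^2.\label{slack}
\end{align}
\end{lemma}

The credits are built from the following concave functions on $\R^m_+$, where $a,\varrho>0$:
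\begin{equation}\label{def.B}
B_{a,\varrho}(t):=\sum_{i=1}^m\frac{t_i}{at_i+\varrho}\ \le\ \sum_{i=1}^m\min\Big\{\frac1a,\frac{t_i}\varrho\Big\}.
\end{equation}
A convex set on which such a function is bounded is thin outside a few groups.

\begin{lemma}\label{lem.thin}
Let $X\subseteq\Cc$ be nonempty, compact and convex, and let $B_{a,\varrho}(t)\le\beta$ on $X$. Then there is a set $T$ of at most $2\beta a$ groups such that $\sum_{i\notin T}t_i\le4\beta\varrho$ on $X$.
\end{lemma}

The next lemma is where the curvature of the group norm enters.

\begin{lemma}\label{lem.dir}
Let $X\subseteq\Cc$ be nonempty, compact and convex, and let $\sum_i(t_i-\|x_{(i)}\|)\le\gamma$ on $X$. Then there is $u\in\R^n$ with $\max_i\|u_{(i)}\|\le1$ such that, for every $(x,t)\in X$ and every set $I$ with $\sum_{i\in I}t_i\le\varrho$,
\[
\sum_{i\in I}\|x_{(i)}-t_iu_{(i)}\|\le\min\{2\varrho,\sqrt{2\varrho\gamma}\}.
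\]
\end{lemma}

For convex $g:\R^n\to\R$, let $\env g(x):=\min_y\{g(y)+\frac L2\|x-y\|^2\}$ be the Moreau envelope, with minimizer $\prox_g(x)$. Recall that $y=\prox_g(x)$ exactly when $L(x-y)\in\partial g(y)$, that $\prox_g$ is nonexpansive, and that $\env g$ is convex with $L$-Lipschitz gradient $L(x-\prox_g(x))$. The lower bounds use the following locality property.

\begin{lemma}\label{lem.local}
Let $g_1,g_2:\R^n\to\R$ be convex. If $g_2<g_1$ at the point $\prox_{g_1}(x)$, then $\env\max\{g_1,g_2\}=\env g_1$ in a neighborhood of $x$.
\end{lemma}

We also use Gr\"unbaum's inequality for log-concave densities~\cite{LV}: every closed halfspace that contains the mean has probability at least $1/e$. Finally, for a nonempty compact $S\subset\R^q$, let $P_\sigma(S)$ be the largest number of points of $S$ whose pairwise $\ell_\infty$ distances exceed $2\sigma$. We call an $\ell_\infty$ ball a cube. Maximality and subdivision give, respectively:
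\begin{itemize}
\item[(P1)] $S$ is covered by $P_\sigma(S)$ cubes of radius $2\sigma$;
\item[(P2)] if $S$ is covered by $N$ cubes of radius $A\sigma$, then $P_\sigma(S)\le N\lceil A\rceil^q$.
\end{itemize}
When $q=0$, packing numbers and volumes equal $1$.

\section{Proposed Algorithm Framework}\label{sec.alg}

The method is stated as Algorithm~\ref{alg.main}. It proceeds in phases, each of which decomposes the space (Section~\ref{sec.decomp}) and then searches it (Section~\ref{sec.search}).

\subsection{Main algorithm (Algorithm~\ref{alg.main})}

The method maintains a model $M\le f$, which is a maximum of linearizations. Phase $j$ starts with the model $M_j$, an iterate $x^j$, a bound $\Delta=\Delta_j$ on its error, and a real number $k=k_j\ge1$ that estimates the cost of the phase. We drop the index $j$ when no confusion can arise. Define
\begin{equation}\label{params}
\rho:=\sqrt{\frac{k^3\Delta}L},\qquad \bar d:=\min\{d,k\},\qquad \bar\rho:=\max\Big\{\frac\rho{\sqrt{\bar d}},\frac{\lambda\rho^2}{\bar d\Delta}\Big\},\qquad\sigma:=\frac\rho{36k},
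\end{equation}
and the credit
\[
b_j(t):=\Delta B_{k,\rho}(t)+\Delta B_{k/d,\bar\rho}(t).
\]
The phase works with the following convex function and its model:
\[
\Phi(w):=f(x)+\Lambda(t)-b_j(t),\qquad\Phi_M(w):=M(x)+\Lambda(t)-b_j(t).
\]
It minimizes $\Phi$ over $\Cc$ to certified accuracy $\Delta/16$. If this also certifies progress on $F$, the phase is \emph{successful} and $\Delta$ is reduced. Otherwise the credit was too large, and $k$ is doubled.

\begin{algorithm}[ht]
\caption{Method for solving problem~\eqref{prob}.}\label{alg.main}
\begin{algorithmic}[1]
\State Set $M\gets\ell_0$, $\Delta_0\gets LR^2$ and $k_0\gets8$. Let $(x^0,t^0)$ minimize $\ell_0(x)+\Lambda(t)$ over $\Cc$.
\For{$j=0,1,2,\dots$}
\State \textbf{if} $\Delta_j\le\epsilon$ \textbf{then return} $x^j$.
\State Form the random vector $y$ in \eqref{prior}.
\State Call Algorithm~\ref{alg.search}, which updates $M$ and returns $w=(x,t)$.
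\State Let $x^{j+1}$ be whichever of $x^j$ and $x$ has the smaller value of $F$.
\If{$F(x^{j+1})-\min_\Cc\Phi_M\le\Delta_j/4$}
\State Set $\Delta_{j+1}\gets\Delta_j/4$ and $k_{j+1}\gets\max\{4k_j/5,1\}$. \Comment{successful phase}
\Else
\State Set $\Delta_{j+1}\gets\Delta_j$ and $k_{j+1}\gets2k_j$. \Comment{unsuccessful phase}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Decomposing the space}\label{sec.decomp}

The points that the model has not excluded at the start of phase $j$ form the set
\[
X_j:=\{(x,t)\in\Cc:\ M_j(x)+\Lambda(t)-b_j(t)\le F(x^j)\}.
\]
It is compact and convex, and it contains the lift of $x^j$. Apply Lemma~\ref{lem.thin} to $X_j$ with $B_{k,\rho}$ and with $B_{k/d,\bar\rho}$ to obtain sets $T$ and $\bar T$, and apply Lemma~\ref{lem.dir} to obtain $u$. In each case use the smallest valid $\beta$ or $\gamma$. No oracle calls are needed for this.

Let $\Pi w\in\R^q$ list the \emph{tracked} coordinates of $w$, namely $t_i$ for $i\in T$ and all entries of $x_{(i)}$ for $i\in\bar T$. The untracked parts of $w$ are
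\[
\tilde t_i:=\begin{cases}0&i\in T,\\ t_i&i\notin T,\end{cases}\qquad
\tilde x_{(i)}:=\begin{cases}0&i\in\bar T,\\ x_{(i)}-t_iu_{(i)}&i\notin\bar T.\end{cases}
\]
Define $U:\R^m\to\R^n$ by $(Ut)_{(i)}=t_iu_{(i)}$ for $i\notin\bar T$ and $(Ut)_{(i)}=0$ for $i\in\bar T$. Define $E:\R^q\to\R^n$ by $E(t_T,x_{\bar T})=Ut_T+x_{\bar T}$, where subvectors are padded with zeros. Both maps have operator norm at most $1$, and
\begin{equation}\label{decomp}
x=E\Pi w+U\tilde t+\tilde x .
\end{equation}
The search uses a random vector of the same form,
\begin{equation}\label{prior}
y:=E\zeta+U\xi+\eta,
\end{equation}
with $\zeta,\xi,\eta$ independent. Here $\zeta$ is uniform on $Q:=\Pi X_j+[-\sigma,\sigma]^q$. The entries of $\xi\in\R^m$ are independent with Laplace density $e^{-|v|/\sigma}/(2\sigma)$. The entries of $\eta\in\R^n$ are independent, with the same Laplace density if $d\le k$, and centered Gaussian with variance $\sigma^2$ if $d>k$.

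\subsection{Searching the decomposed space (Algorithm~\ref{alg.search})}\label{sec.search}

Each step computes a PG update at a point between the current iterate and a weighted mean $c$ of $y$. If the update reduces $\Phi$ sufficiently, it is accepted. Otherwise it yields a cut, which lowers the weight $W$ on a halfspace containing $c$. A step makes two oracle calls, at $z$ and at $x^+$.

\begin{algorithm}[ht]
\caption{The search in phase $j$.}\label{alg.search}
\begin{algorithmic}[1]
\State Let $w=(x,t)$ be the lift of $x^j$, and let $W\equiv1$ on $\R^n$.
\While{$\Phi(w)-\min_\Cc\Phi_M>\Delta/16$}
\State Set $c\gets\Ex[yW(y)]/\Ex[W(y)]$, $z\gets(1-1/k)x+c/k$ and $M\gets\max\{M,\ell_z\}$.
\State Compute $w^+$ and $G$ from \eqref{def.pg} with $h=\Lambda-b_j$.
\If{$\Phi(w^+)\le\Phi(w)-\Delta/(64k)$}
\State Set $w\gets w^+$. \Comment{descent step}
\ElsIf{$G\ne0$}
\State Set $g\gets G/\|G\|$ and multiply $W(v)$ by $\exp\big(-(1+\ip g{v-c}/(3\sigma))_+\big)$. \Comment{cut $(c,g)$}
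\EndIf
\EndWhile
\State \textbf{return} $w$
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec.analysis}

We bound the number of oracle calls in Section~\ref{sec.complexity} and deduce a bound for support identification in Section~\ref{sec.id}.

\subsection{Complexity result}\label{sec.complexity}

We first show that every phase inherits a lower bound for a credit larger than its own.

\begin{lemma}\label{lem.inv}
For every index $j$ reached by Algorithm~\ref{alg.main},
\begin{equation}\label{inv}
F(x^j)-\Delta_j\le M_j(x)+\Lambda(t)-\tfrac43b_j(t)\quad\text{for all }(x,t)\in\Cc .
\end{equation}
In particular, $F(x^j)-F^*\le\Delta_j$. If phase $j$ terminates, then $b_{j+1}\le\frac34b_j$ and $X_{j+1}\subseteq X_j$.
\end{lemma}
\begin{proof}
Either update of $(\Delta,k)$ multiplies each of $k/\Delta$, $k^3/\Delta$ and $k^3/(\bar d\Delta)$ by at least $2$. By \eqref{params}, it multiplies $\rho/\Delta$ and $\bar\rho/\Delta$ by at least $\sqrt2$. Since $\Delta B_{a,\varrho}=B_{a/\Delta,\varrho/\Delta}$, we get $b_{j+1}\le\frac34b_j$. Together with $M_{j+1}\ge M_j$ and $F(x^{j+1})\le F(x^j)$, this gives $X_{j+1}\subseteq X_j$.

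For $j=0$ we have $\rho,\bar\rho\ge8R$, so $b_0\le\Delta_0/4$ on $\Cc$ by \eqref{def.B}. Smoothness gives $F(x^0)\le\min_\Cc(\ell_0+\Lambda)+\Delta_0/2$, and \eqref{inv} follows. An unsuccessful phase preserves \eqref{inv} by the monotonicity of $F(x^j)$, $M_j$ and $b_j$. After a successful phase, \eqref{inv} follows from the test for success and $\frac43b_{j+1}\le b_j$. Evaluating \eqref{inv} at the lift of $x^*$ gives the bound on $F(x^j)-F^*$.
\end{proof}

The surplus credit in \eqref{inv} makes the untracked parts of $X_j$ small.

\begin{lemma}\label{lem.struct}
In every phase, $q\le12k$, and every $w\in X_j$ satisfies
\[
\|\tilde t\|_1\le12\rho,\qquad\|\tilde x\|_1\le24\rho\ \text{ if }d\le k,\qquad\|\tilde x\|\le24\rho/\sqrt k\ \text{ if }d>k .
\]
\end{lemma}
\begin{proof}
Comparing \eqref{inv} with the definition of $X_j$ shows that $b_j\le3\Delta$ on $X_j$. Lemma~\ref{lem.thin} with $\beta\le3$ gives
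\[
|T|\le6k,\qquad|\bar T|\le6k/d,\qquad\sum_{i\notin T}t_i\le12\rho,\qquad\sum_{i\notin\bar T}t_i\le12\bar\rho .
\]
This proves the claims on $q$ and $\tilde t$. For $(x,t)\in X_j$, inequality \eqref{inv} at the lift of $x$ gives $M_j(x)+r(x)\ge F(x^j)-\Delta$. Hence
\[
\lambda\sum_i(t_i-\|x_{(i)}\|)\le\Lambda(t)-r(x)\le\Delta+b_j(t)\le4\Delta .
\]
By Lemma~\ref{lem.dir} and the definition of $\bar\rho$,
\[
\sum_i\|\tilde x_{(i)}\|\le\min\big\{24\bar\rho,\sqrt{96\bar\rho\Delta/\lambda}\big\}\le24\rho/\sqrt{\bar d}.
\]
The sum on the left is at least $\|\tilde x\|$ and at least $\|\tilde x\|_1/\sqrt d$.
\end{proof}

The tracked coordinates may still range over a large set. We measure it by the entropy
\[
H_j:=\log P_{\sigma_j}(\Pi_jX_j)\ge0 .
\]
The next lemma charges all but $O(k)$ cuts to a loss of entropy.

\begin{lemma}\label{lem.cuts}
Let $(c_l,g_l)$, $l=1,\dots,N$, be the first $N$ cuts of phase $j$. Let $Y\subseteq X_j$ be nonempty and compact, and suppose that $\ip{g_l}{c_l-x}\ge6\sigma$ for all $(x,t)\in Y$ and $l\le N$. Then
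\[
N\le8\big(H_j-\log P_\sigma(\Pi Y)\big)+O(k).
\]
\end{lemma}
\begin{proof}
Let $W_l$ be the weight after $l$ cuts and let $Z_l:=\Ex W_l(y)$. Reweighting the density of $(\zeta,\xi,\eta)$ by $W_{l-1}(y)$ gives a log-concave density under which $y$ has mean $c_l$. Under this density the event $\ip{g_l}{y-c_l}\ge0$ has probability at least $1/e$. The $l$th factor of the weight is at most $1/e$ on this event and at most $1$ elsewhere. Therefore
\begin{equation}\label{Zup}
Z_N\le\big(1-e^{-1}(1-e^{-1})\big)^N\le e^{-N/4}.
\end{equation}

For a lower bound, fix $w=(x,t)\in Y$ and condition on $\zeta\in\Pi w+[-\sigma,\sigma]^q\subseteq Q$. By (P1), $Q$ has volume at most $e^{H_j}(6\sigma)^q$, so this event has probability at least $3^{-q}e^{-H_j}$. Let $\zeta'$ be uniform on $[-\sigma,\sigma]^q$ and independent of $(\xi,\eta)$. Put $y':=E\zeta'+U\xi+\eta$, and let $p_\xi,p_\eta$ be the densities of $\xi,\eta$. Translating $\xi$ by $\tilde t$ and $\eta$ by $\tilde x$ and using \eqref{decomp}, we find that the conditional expectation of $W_N(y)$ equals
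\begin{equation}\label{shift}
\Ex\big[W_N(x+y')\,\Gamma\big],\qquad\Gamma:=\frac{p_\xi(\xi+\tilde t)}{p_\xi(\xi)}\cdot\frac{p_\eta(\eta+\tilde x)}{p_\eta(\eta)} .
\end{equation}
The logarithm of the first ratio is at least $-\|\tilde t\|_1/\sigma$. The logarithm of the second is at least $-\|\tilde x\|_1/\sigma$ if $d\le k$, and has mean $-\|\tilde x\|^2/(2\sigma^2)$ if $d>k$. Lemma~\ref{lem.struct} and $\rho=36k\sigma$ thus give $\Ex\log\Gamma\ge-O(k)$.

Since $E$ and $U$ have norm at most $1$, we have $\Ex\ip{g_l}{y'}^2\le(\frac13+2+2)\sigma^2$. The hypothesis on $Y$ and the inequality $(v-1)_+\le v^2/4$ give
\[
\Ex\Big(1+\frac{\ip{g_l}{x+y'-c_l}}{3\sigma}\Big)_+\le\Ex\Big(\frac{\ip{g_l}{y'}}{3\sigma}-1\Big)_+\le\frac{13}{108}<\frac18 .
\]
By Jensen's inequality, \eqref{shift} is at least $\exp(-N/8-O(k))$. There are $P_\sigma(\Pi Y)$ choices of $w$ whose cubes are disjoint, so
\[
Z_N\ge P_\sigma(\Pi Y)\,3^{-q}e^{-H_j}\exp(-N/8-O(k)).
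\]
Comparison with \eqref{Zup} completes the proof.
\end{proof}

We can now bound the length of a phase. Although the tracked coordinates change between phases, the entropy terms telescope.

\begin{lemma}\label{lem.phase}
Phase $j$ terminates after at most $8(H_j-H_{j+1})+O(k_j)$ steps.
\end{lemma}
\begin{proof}
By \eqref{inv}, the value $\Phi(w)$ stays in $[F(x^j)-\Delta,F(x^j)]$, so there are at most $64k$ descent steps.

Suppose that step $S+1$ is performed. Let $M'$ be the model at its start, and let $\hat w$ minimize $\Phi_{M'}$ over $\Cc$. The loop condition and the monotonicity of $\Phi(w)$ give $\Phi_{M'}(\hat w)<\Phi(w)-\Delta/16$ for all iterates $w$ up to that time. Consequently the compact set
\[
Y:=\{w'\in\Cc:\ \Phi_{M'}(w')\le\Phi_{M'}(\hat w)+\Delta/32\}
\]
lies in $X_j$, and $\Phi_{M'}\le\Phi(w)-\Delta/32$ on $Y$ for all those iterates.

Consider one of the first $S$ steps that is not a descent step, and let $w'=(x',t')\in Y$. Apply \eqref{pg} at the point $(1-1/k)w+w'/k$. Since $\ell_z\le M'\le f$ and $h$ is convex,
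\[
\Phi(w)-\frac\Delta{64k}<\Phi(w^+)\le\Phi(w)-\frac\Delta{32k}+\frac1k\ip G{c-x'}-\frac{\|G\|^2}{2L}.
\]
Rearranging gives
\[
\ip G{c-x'}>\frac\Delta{64}+\frac{k\|G\|^2}{2L}\ge\|G\|\sqrt{\frac{k\Delta}{32L}}\ge6\sigma\|G\| .
\]
Thus $G\ne0$, and the step records a cut that satisfies the hypothesis of Lemma~\ref{lem.cuts}. It follows that
\begin{equation}\label{S}
S\le8\big(H_j-\log P_\sigma(\Pi Y)\big)+O(k).
\end{equation}
In particular $S\le8H_j+O(k)$, so the phase terminates. From now on let $S+1$ be its last step. If the phase has no steps, take $Y:=X_j$ instead.

It remains to prove that $H_{j+1}\le\log P_\sigma(\Pi Y)+O(k)$. We claim that $Y$ contains a translate of $\frac1{32}X_{j+1}$. This is clear if $Y=X_j$. Otherwise, every $w'\in X_{j+1}$ satisfies
\[
\Phi_{M'}(w')\le F(x^{j+1})\le F(x^j)\le\Phi_{M'}(\hat w)+\Delta,
\]
by $M'\le M_{j+1}$, $b_j\ge b_{j+1}$ and \eqref{inv}. Convexity then gives $\frac{31}{32}\hat w+\frac1{32}X_{j+1}\subseteq Y$, as claimed. By (P1), the set $\Pi_jX_{j+1}$ is covered by $P_\sigma(\Pi Y)$ cubes of radius $64\sigma$.

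Now decompose $w\in X_{j+1}\subseteq X_j$ as in phase $j$. Each coordinate of $w$ is a fixed linear combination, with coefficients in $[-1,1]$, of at most two coordinates of $(\Pi_jw,\tilde t,\tilde x)$. The vector $\Pi_{j+1}w$ has at most $12k_{j+1}\le24k$ coordinates, so it involves a fixed set of $D=O(k)$ coordinates of $(\tilde t,\tilde x)$. By Lemma~\ref{lem.struct}, and Cauchy--Schwarz when $d>k$, these coordinates have $\ell_1$ norm at most $A\sigma$ for an integer $A=O(k)$. Rounding them toward zero to multiples of $\sigma$ produces at most $2^D\binom{D+A}D=e^{O(k)}$ vectors. Hence $\Pi_{j+1}X_{j+1}$ is covered by $P_\sigma(\Pi Y)e^{O(k)}$ cubes of radius $128\sigma$. Since $\sigma_{j+1}\ge\sigma/\sqrt5$, property (P2) gives the required bound on $H_{j+1}$.
\end{proof}

Next we determine how large $k$ must be for a phase to succeed. For $s\ge1$ and $\varrho>0$, let
\[
\psi_s(\varrho,\Delta):=\min\Big\{s,\Big(\frac{L\varrho^2}\Delta\Big)^{1/3}\Big\}+\min\Big\{sd,\ \chi_d\Big(\min\Big\{\frac{L\varrho^2}\Delta,\frac{L\varrho}\lambda\Big\}\Big)\Big\}.
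\]

\begin{lemma}\label{lem.success}
A phase is successful if either
\begin{itemize}
\item[(i)] $k\ge32\psi_m(R,\Delta)$, or
\item[(ii)] $k\ge32\psi_s(R,\Delta)+32\psi_m(\Delta/\delta,\Delta)$ for some $\delta>0$ and $s\ge\max\{1,s(\delta)\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $(a,\rho')$ be either $(k,\rho)$ or $(k/d,\bar\rho)$. From \eqref{params} and $k^3/\bar d=\max\{k^3/d,k^2\}$ we obtain, for any $s$ and $\varrho$,
\[
k\ge32\psi_s(\varrho,\Delta)\quad\Longrightarrow\quad a\ge32s\ \text{ or }\ \rho'\ge32\varrho .
\]
Under (i) or (ii), therefore, either $\rho'\ge32R$, or $a\ge32m$, or both $a\ge32s$ and $\rho'\ge32\Delta/\delta$. In the first two cases \eqref{def.B} gives $\Delta B_{a,\rho'}\le\Delta/32$ on $\Cc$. In the third case, bound the terms with $\delta_i<\delta$ by $1/a$ and the others by $t_i/\rho'$, which gives $\Delta B_{a,\rho'}(t)\le(\Delta+\sum_i\delta_it_i)/32$. In all cases,
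\[
b_j(t)\le\tfrac1{16}\Big(\Delta+\sum_i\delta_it_i\Big)\quad\text{on }\Cc .
\]
Let $(x,t)$ and $M$ be the point and model at the end of the phase, and put $V:=f(x)+\Lambda(t)-\min_\Cc\Phi_M$. Since $\min_\Cc\Phi_M\le F^*$, inequality \eqref{slack} gives $\sum_i\delta_it_i\le V$. The stopping test of Algorithm~\ref{alg.search} gives $V\le\Delta/16+b_j(t)\le\Delta/8+V/16$. Hence $F(x^{j+1})-\min_\Cc\Phi_M\le V\le\Delta/4$.
\end{proof}

Summing over the phases yields the upper bound.

\begin{theorem}\label{thm.upper}
Let $0<\epsilon<LR^2$. Algorithm~\ref{alg.main} returns an $\epsilon$-solution after $O(\Nc_{m,d}(\epsilon))$ oracle calls. The number of calls also satisfies \eqref{adaptive}, simultaneously for all $\delta>0$ and $s\ge\max\{1,s(\delta)\}$.
\end{theorem}
\begin{proof}
Phases are run at the levels $\Delta^{(l)}:=4^{-l}LR^2$ with $1\le4^l<K$. Let $\hat k_l\ge1$ be any threshold from Lemma~\ref{lem.success} for level $l$. The unsuccessful phases at that level have $k_j<\hat k_l$ and double $k_j$, so their values of $k_j$ sum to at most $2\hat k_l$. Each level ends with one successful phase. Thus the algorithm terminates, and its output is an $\epsilon$-solution by Lemma~\ref{lem.inv}.

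We have $k_{j+1}-k_j=k_j$ in an unsuccessful phase and $k_{j+1}-k_j\le1-k_j/5$ in a successful one. Summing these relations shows that $\sum_jk_j=O(\sum_l\hat k_l)$. Also $H_0=O(1)$ by (P2), since $\Pi_0X_0$ lies in a cube of radius $R=O(\sigma_0)$ in dimension $O(1)$. By Lemma~\ref{lem.phase}, the total number of calls is $O(\sum_l\hat k_l)$.

To evaluate this sum we use, for $a,b>0$ and $0<\beta\le1$,
\begin{equation}\label{sum}
\sum_{i\ge0}\min\{a,4^{-i/3}b\}=O\big(a\log(1+b/a)\big),\qquad\chi_d(\beta a)\le\beta^{1/3}\chi_d(a).
\end{equation}
We have $\psi_m(R,\Delta^{(l)})=\min\{m,4^{l/3}\}+\min\{md,\chi_d(\min\{4^l,\kappa\})\}$. By \eqref{sum}, the first summands add up to a constant times the first term of \eqref{def.N}, at most. Likewise, the second summands with $4^l<\kappa$ are bounded by the second term. There are at most $1+\log_4(K/\kappa)$ remaining summands, each equal to $\min\{md,\chi_d(\kappa)\}$. Therefore
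\begin{equation}\label{psisum}
\sum_{l:\,\Delta^{(l)}>\epsilon}\psi_m(R,\Delta^{(l)})=O(\Nc_{m,d}(\epsilon)),
\end{equation}
and Lemma~\ref{lem.success}(i) proves the first claim.

If $\epsilon\ge\delta R$, the second claim follows from the first. Otherwise use threshold (i) for $\Delta^{(l)}>\delta R$ and threshold (ii) for the remaining levels. By \eqref{psisum}, the former levels contribute $O(\Nc_{m,d}(\delta R))$, and the terms $\psi_s(R,\Delta^{(l)})$ contribute $O(\Nc_{s,d}(\epsilon))$. Let $\bar K$ and $\bar\kappa$ be the values of $K$ and $\kappa$ at accuracy $\delta R$. For $\Delta=\beta\delta R$ with $\beta\le1$,
\[
\psi_m(\Delta/\delta,\Delta)=\min\{m,(\beta\bar K)^{1/3}\}+\min\{md,\chi_d(\beta\bar\kappa)\}.
\]
By \eqref{sum}, these terms also add up to $O(\Nc_{m,d}(\delta R))$.
\end{proof}

The proof of the first claim also applies with all $\lambda_i=0$ to the minimization of $f$ over $\{x:\sum_i\|x_{(i)}\|\le R\}$. In that case take $u=0$ and use only the bound $2\varrho$ of Lemma~\ref{lem.dir}; under Lemma~\ref{lem.success}(i) one has $b_j\le\Delta/16$, so \eqref{slack} is not needed. For $d=1$ this gives error $O(LR^2/N^3)$ on the $\ell_1$ ball after $N$ calls. Loginov et al.~\cite{Log} ask whether logarithmic factors are necessary in this rate. They are not, provided that $f$ may be queried outside the ball.

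\subsection{Support identification}\label{sec.id}

Since $a\log(1+b/a)\le b$, definition \eqref{def.N} gives
\begin{equation}\label{Nfree}
\Nc_{m,d}(\epsilon)\le m\log\Big(1+\frac{K^{1/3}}m\Big)+\sqrt\kappa\Big(1+\log\frac K\kappa\Big)\le K^{1/3}+\sqrt\kappa\Big(1+\log\frac K\kappa\Big).
\end{equation}
This leads to an identification bound that involves neither $m$, nor $d$, nor the norm of the smallest active group. Run Algorithm~\ref{alg.main} without its stopping test, and define
\[
\Sc_j:=\big\{i:\ \|\nabla_{(i)}f(x^j)\|\ge\lambda_i-\sqrt{2L\Delta_j}\big\}.
\]

\begin{theorem}\label{thm.id}
For all $j$ we have $\Sc_*\subseteq\Sc_j$. If $0<\delta\le LR$ and $\delta_i\ge\delta$ for all $i\notin\Sc_*$, then $\Sc_j=\Sc_*$ for all $j$ from some index on, and this index is reached after
\[
O\Big((LR/\delta)^{1/3}+\big(1+|\Sc_*|+\sqrt{LR/\lambda}\big)\log(2LR/\delta)\Big)
\]
oracle calls.
\end{theorem}
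\begin{proof}
Inequality \eqref{slack} and Lemma~\ref{lem.inv} give $\|\nabla f(x^j)-\nabla f(x^*)\|\le\sqrt{2L\Delta_j}$. So $\Sc_j$ contains every group with $\delta_i=0$ and no group with $\delta_i>2\sqrt{2L\Delta_j}$. Apply \eqref{adaptive} with $\epsilon=\delta^2/(9L)$ and $s=1+|\Sc_*|$, and then \eqref{Nfree}, noting that $\sqrt\kappa\log(1/\kappa)\le1$.
\end{proof}

\section{Lower Bounds}\label{sec.lower}

An oracle is \emph{local} if it gives the same answer at $x$ for any two functions that agree near $x$. It may, for instance, return all derivatives of $f$ that exist at $x$. We fix a deterministic method that uses a local oracle and build $f$ in response to its queries. The output is treated as a further query, repeated if necessary. Thus, if none of the first $N$ queries is an $\epsilon$-solution, a correct method makes at least $N$ calls. All weights in this section equal $\lambda$.

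The first construction accounts for every term of \eqref{def.N}. It runs a bisection adversary over $J$ scales, and at each scale it cancels the regularizer by a linearization.

\begin{lemma}\label{lem.lb1}
Let $p,\hat d,J$ be positive integers, with $\hat d=1$ or $5000p^3\hat d^2\le LR/\lambda$. There is an instance with $p$ groups of size $\hat d$ that satisfies Assumption~\ref{ass} and on which each of the first $p\hat dJ$ queries $x$ has
\[
F(x)-F^*>\frac{81^{1-J}LR^2}{5000\,p^3\hat d^2}.
\]
\end{lemma}
\begin{proof}
Let $n=p\hat d$, and for $j=0,\dots,J-1$ set
\[
\varrho_j:=\frac{9^{-j}R}{5p\sqrt{\hat d}},\qquad\omega_j:=\frac{\varrho_j}{8n},\qquad A_j:=\frac{L\omega_j}8 .
\]
Choose $c^0\in\R^n$ with all group norms equal to $\lambda/L+R/(2p)$. We will construct centers with $c^{j+1}\in c^j+\{\pm\varrho_j\}^n$. Whatever the signs, for $j'>j$,
\begin{equation}\label{centers}
\|c^{j'}-c^j\|_\infty\le9\varrho_j/8,\qquad\|c^{j'}-c^{j+1}\|_\infty\le\varrho_j/8 .
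\end{equation}
So each group of each center is within $R/(4p)$ of the same group of $c^0$. In particular $v^j:=\nabla r(c^j)$ exists, and $\|v^j\|^2=p\lambda^2$.

We have $\|v^j-v^{j'}\|\le\mu\|c^j-c^{j'}\|$ with $\mu=4\lambda p/R$, because projection onto the ball of radius $R/(4p)$ is nonexpansive (as in~\cite[Lemma~4.5]{CDR}). If $\hat d=1$, no sign changes and we take $\mu=0$. In both cases the hypothesis gives $\mu n\varrho_j\le A_j/16$. Since $\ip{v^j}{c^{j'}}\le r(c^{j'})=\ip{v^{j'}}{c^{j'}}$, for all $j,j'$ and $y$ we have
\begin{equation}\label{lin}
\ip{v^j-v^{j'}}y\le\ip{v^j-v^{j'}}{y-c^{j'}}\le\mu n\|c^j-c^{j'}\|_\infty\|y-c^{j'}\|_\infty .
\end{equation}

\emph{Construction.} Divide the queries into rounds $j=0,\dots,J-1$ of $n$ queries each. Every query fixes one coordinate of $c^{j+1}$ and adds one convex piece. Let $x$ be query $l$ of round $j$, let $I$ be the set of coordinates not yet fixed, and let $h$ be the maximum of the earlier pieces ($h\equiv-\infty$ at the start). Put
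\[
\bar\pi(y):=A_j\Big(\max_{i\in I}|y_i-c_i^j|+\tfrac34\varrho_j-l\omega_j\Big)-\ip{v^j}y,\qquad\bar y:=\prox_{\max\{h,\bar\pi\}}(x).
\]
Choose $i\in I$ that attains the inner maximum at $\bar y$. Choose $c^{j+1}_i=c^j_i\pm\varrho_j$ so that $|\bar y_i-c_i^{j+1}|=|\bar y_i-c_i^j|+\varrho_j$. Add the piece
\[
\pi(y):=A_j\big(|y_i-c_i^{j+1}|-\tfrac14\varrho_j-l\omega_j\big)-\ip{v^j}y,
\]
and answer the query according to $\env\max\{h,\pi\}$. After the last round, add the final piece $-\ip{v^J}y$. Let $g$ be the maximum of all pieces, and let $f:=\env g$.

\emph{Consistency of the answers.} For the query above, let $\hat y:=\prox_{\max\{h,\pi\}}(x)$. By Lemma~\ref{lem.local}, it suffices to show that every later piece is strictly below $\max\{h,\pi\}$ at $\hat y$.

The vector $L(x-\bar y)$ is a convex combination of subgradients at $\bar y$ of those of $h,\bar\pi$ that attain the maximum there. We have $\pi(\bar y)=\bar\pi(\bar y)$, and subgradients of $\pi$ and $\bar\pi$ differ by at most $2A_j$. Replacing the subgradient of $\bar\pi$ by one of $\pi$ shows that $\bar y=\prox_{\max\{h,\pi\}}(x')$ for some $x'$ with $\|x'-x\|\le2A_j/L$. Hence $\|\hat y-\bar y\|\le\omega_j/4$.

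It follows that $\bar\pi(\hat y)\le\pi(\hat y)+A_j\omega_j/2$. Later pieces of round $j$ are everywhere at most $\bar\pi-A_j\omega_j$, so they are strictly below $\pi$ at $\hat y$. Thus $\max\{h,\pi\}$ dominates all pieces of round $j$ at $\hat y$. Let $D:=\|\hat y-c^{j+1}\|_\infty$. Then $D\ge\varrho_j-\omega_j/4\ge\frac34\varrho_j$, and
\begin{equation}\label{current}
\max\{h,\pi\}(\hat y)+\ip{v^j}{\hat y}\ge A_j\big(D-\tfrac38\varrho_j\big)\ge A_jD/2 .
\end{equation}
By \eqref{centers}, $\|\hat y-c^{j'}\|_\infty\le7D/6$ for all $j'>j$. If $\pi'$ is a piece of a later round or the final piece, then \eqref{lin} gives
\[
\pi'(\hat y)+\ip{v^j}{\hat y}\le\Big(\frac{A_j}9+\frac98\mu n\varrho_j\Big)\frac{7D}6<\frac{A_jD}4 .
\]
Together with \eqref{current}, this proves consistency.

\emph{The solution.} By \eqref{centers} and \eqref{lin}, every piece $\pi$ of round $j$ satisfies
\[
\pi(c^J)+\ip{v^J}{c^J}\le-A_j\varrho_j/8+\mu n(9\varrho_j/8)^2<0 .
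\]
So the final piece is the largest at $c^J$. Hence $x^*:=c^J-v^J/L$ has $\prox_g(x^*)=c^J$ and $\nabla f(x^*)=-v^J$. Each group of $x^*$ is a positive multiple of that of $c^J$ and has norm at most $3R/(4p)$. Therefore $\nabla r(x^*)=v^J$, the point $x^*$ is a solution satisfying Assumption~\ref{ass}, and $F^*=-p\lambda^2/(2L)$.

Finally, at a query $x$ of round $j$, inequality \eqref{current} and $r(x)\ge\ip{v^j}x$ give
\[
F(x)\ge\frac{A_jD}2+\ip{v^j}{x-\hat y}+\frac L2\|x-\hat y\|^2\ge\frac38A_j\varrho_j-\frac{p\lambda^2}{2L}=F^*+\frac{3\cdot81^{-j}LR^2}{12800\,p^3\hat d^2}.\qedhere
\]
\end{proof}

Choosing the parameters in this lemma shows that Algorithm~\ref{alg.main} is optimal.

\begin{theorem}\label{thm.sharp}
Let $L,R,\lambda>0$, let $m,d$ be positive integers, and let $K\ge5000$. Consider the instances that satisfy Assumption~\ref{ass} and have at most $m$ groups, of size at most $d$ and weight at least $\lambda$. The least worst-case number of calls with which a deterministic method finds an $\epsilon$-solution is $\Theta(\Nc_{m,d}(\epsilon))$. The upper bound uses values and gradients, and the lower bound holds for every local oracle.
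\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm.upper}, since \eqref{def.N} is nondecreasing in $m$. For any $p\le m$ and $\hat d\le d$ allowed in Lemma~\ref{lem.lb1} with $5000p^3\hat d^2\le K$, that lemma gives the lower bound
\[
p\hat dJ,\qquad J:=1+\Big\lfloor\log_{81}\frac K{5000p^3\hat d^2}\Big\rfloor .
\]
The choice $\hat d=1$, $p=\min\{m,\lfloor(K/5000)^{1/3}\rfloor\}$ yields the first term of \eqref{def.N} up to a constant. If $\kappa<5000$, the other two terms are $O(\log K)$, and the first term dominates them.

Otherwise let $\kappa':=\kappa/5000$, $\hat d:=\min\{d,\lfloor\sqrt{\kappa'}\rfloor\}$ and $p:=\min\{m,\lfloor(\kappa'/\hat d^2)^{1/3}\rfloor\}$. Then $p^3\hat d^2\le\kappa'$ and
\[
J=\Omega\Big(1+\log\frac K\kappa+\log\frac{\kappa'}{p^3\hat d^2}\Big).
\]
If $(p,\hat d)\ne(m,d)$, then $p\hat d=\Omega(\chi_d(\kappa))$, while the last two terms of \eqref{def.N} sum to at most $\chi_d(\kappa)(1+\log(K/\kappa))$. If $(p,\hat d)=(m,d)$, those terms are $O(mdJ)$, because $(\chi_d(\kappa)/(md))^3\le\kappa/(m^3d^2)$.
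\end{proof}

The second construction hides a single active variable among inactive ones that all have slack $\delta$.

\begin{lemma}\label{lem.lb2}
Let $0<\delta\le\min\{\lambda,\bar\delta\}$, and let $p\ge4$ be an integer with $128p^3\le LR/\bar\delta$. There is an instance with $p$ singleton groups that satisfies Assumption~\ref{ass}, has $|\Sc_*|=s(\delta)=1$, and on which each of the first $p-1$ queries $x$ has $F(x)-F^*>\bar\delta R$. Moreover, the first $p-2$ answers are consistent with two instances that have $|\Sc_*|=s(\delta)=1$ and different supports.
\end{lemma}
\begin{proof}
Let $A:=4p\bar\delta$ and $\omega:=R/(8p^2)$, so that $A/L\le\omega/4$ and $A\omega\le\bar\delta R$. At query $l\le p-1$, let $i_l$ be the index of a largest coordinate of the query among the indices not chosen before. Let $i_*$ be the index left at the end. The pieces
\[
\pi_0(x):=8\bar\delta\Big(\frac{3R}4-\sum_ix_i\Big),\qquad\pi_l(x):=A(x_{i_l}-l\omega),\qquad\pi_*(x):=\delta\sum_{i\ne i_*}x_i
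\]
are all $A$-Lipschitz. Let $g$ be their maximum and let $f(x):=\env g(x)-\lambda\sum_ix_i$, so that $F\ge\env g$. Query $l$ is answered with $g_l:=\max\{\pi_0,\dots,\pi_l\}$ in place of $g$.

Let $x$ be query $l$. For $l'>l$ we have $\pi_{l'}(x)\le\pi_l(x)-A\omega$. The value $\nu:=\max_ix_i$ is attained at one of $i_1,\dots,i_l$. If $\nu\ge R/(2p)$, then $g_l(x)\ge A(\nu-p\omega)\ge3p\bar\delta\nu$ and $\pi_*(x)\le p\bar\delta\nu$. Otherwise $\pi_0(x)\ge2\bar\delta R$ and $\pi_*(x)\le\bar\delta R/2$. In both cases $g_l(x)\ge\frac32\bar\delta R$, and every piece missing from $g_l$ is at least $A\omega$ below $g_l$ at $x$. Since $\|\prox_{g_l}(x)-x\|\le A/L\le\omega/4$, Lemma~\ref{lem.local} shows that the answer is consistent with $f$. Also $F(x)\ge g(x)-A^2/(2L)>\bar\delta R$.

Let $x^*$ have entry $R$ in position $i_*$ and zeros elsewhere. At $x^*$ we have $\pi_*=0$, and all other pieces are at most $-A\omega$. The same use of Lemma~\ref{lem.local} gives $\env g=\env\pi_*$ near $x^*$. Thus $\nabla f(x^*)$ has entry $-\lambda$ in position $i_*$ and $\delta-\lambda$ elsewhere. So $x^*$ is a solution, all other slacks equal $\delta$, and $F^*=\env g(x^*)\le0$. For the last claim, note that the argument for the first $p-2$ queries is valid whichever of the two remaining indices is taken as $i_*$.
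\end{proof}

With $\bar\delta=\delta$, this lemma shows that the term $(LR/\delta)^{1/3}$ in Theorem~\ref{thm.id} cannot be improved. That term dominates as $\delta\to0$. The lemma also completes the proof that \eqref{three} is optimal.

\begin{theorem}\label{thm.margin}
Let $K\ge5000$, let $0<\delta\le\lambda$, and let $s$ be a positive integer. Consider the instances that satisfy Assumption~\ref{ass} and have weights at least $\lambda$ and $s(\delta)\le s$, with groups of any number and size. Their complexity, in the sense of Theorem~\ref{thm.sharp}, equals \eqref{three} up to a universal constant factor. For $\ell_1$ regularization, that is, for $d=1$, the same holds with the last term of \eqref{three} removed.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{adaptive} and \eqref{Nfree}, since $\kappa$ and $K/\kappa$ are nondecreasing in $K$. For $d=1$, the first term of \eqref{def.N} dominates the others. Indeed, $\chi_1(\kappa)\le\kappa^{1/3}\le K^{1/3}$, and with $a:=\min\{m,\chi_1(\kappa)\}$ we have $a\log(K/\kappa)\le3a\log(K^{1/3}/a)\le3m\log(1+K^{1/3}/m)$.

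Every instance with at most $s$ groups has $s(\delta)\le s$. So Theorem~\ref{thm.sharp} with $m=s$ gives the second term of \eqref{three} as a lower bound when $d=1$, and also the third when $d\ge\sqrt\kappa$. For the first term, apply Lemma~\ref{lem.lb2} with $\bar\delta:=\max\{\delta,\epsilon/R\}$ and $p:=\lfloor(LR/(128\bar\delta))^{1/3}\rfloor$. If $p<4$, the first term is $O(1)$ and the second term dominates it.
\end{proof}

\section{Conclusion}\label{sec.conc}

We determined the deterministic oracle complexity of problem~\eqref{prob} for all numbers and sizes of groups (Theorem~\ref{thm.sharp}). One method attains it, and the same method adapts to the support: its cost is that of the reduced problem plus a term that stays bounded as $\epsilon\to0$ (Theorems~\ref{thm.upper} and~\ref{thm.margin}). Support identification and subspace acceleration therefore yield global linear convergence under convexity and a Lipschitz gradient alone. Under these assumptions, second derivatives improve the worst case by at most a constant factor.

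Three questions remain open. We have not proved lower bounds for randomized methods. We showed that \eqref{adaptive} is sharp for singleton groups and for groups of unrestricted size, but not for every intermediate size. Finally, it would be valuable to attain these bounds with iterations as cheap as those of~\cite{CDR}.

\appendix
\section{Proofs}\label{app}

\noindent\textbf{Proof of Lemma~\ref{lem.pg}.}
Optimality of $w^+$ gives $\ell_z(x^+)+h(t^+)\le\ell_z(x)+h(t)+\ip G{x^+-x}$. Smoothness gives $f(x^+)\le\ell_z(x^+)+\|G\|^2/(2L)$. Adding these and substituting $x^+=z-G/L$ proves \eqref{pg}. For \eqref{slack}, start from the standard inequality
\[
f(x)\ge f(x^*)+\ip{\nabla f(x^*)}{x-x^*}+\tfrac1{2L}\|\nabla f(x)-\nabla f(x^*)\|^2 .
\]
Since $-\nabla f(x^*)\in\partial r(x^*)$ and $r$ is a norm, $-\ip{\nabla f(x^*)}{x^*}=r(x^*)$. Also $\ip{\nabla f(x^*)}x\ge-\sum_i(\lambda_i-\delta_i)t_i$. Adding $\Lambda(t)$ to both sides gives \eqref{slack}. \qed

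\medskip
\noindent\textbf{Proof of Lemma~\ref{lem.thin}.}
Let $(\bar x,\bar t)$ maximize $B_{a,\varrho}$ over $X$, and let $T:=\{i:a\bar t_i\ge\varrho\}$. Each $i\in T$ contributes at least $1/(2a)$ to $B_{a,\varrho}(\bar t)$, so $|T|\le2\beta a$. For $(x,t)\in X$,
\[
\frac1{4\varrho}\sum_{i\notin T}t_i\le\sum_i\frac{\varrho\,t_i}{(a\bar t_i+\varrho)^2}\le\sum_i\frac{\varrho\,\bar t_i}{(a\bar t_i+\varrho)^2}\le B_{a,\varrho}(\bar t)\le\beta,
\]
where the second inequality is the first-order optimality condition at $\bar t$. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem.dir}.}
The function $\sum_i(t_i-\ip{u_{(i)}}{x_{(i)}})$ is affine in $u$ and in $(x,t)$. Its minimum over $\max_i\|u_{(i)}\|\le1$ is $\sum_i(t_i-\|x_{(i)}\|)$. By the minimax theorem, a single such $u$ makes it at most $\gamma$ on all of $X$. Its terms are nonnegative, and
\[
\|x_{(i)}-t_iu_{(i)}\|^2\le2t_i\big(t_i-\ip{u_{(i)}}{x_{(i)}}\big).
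\]
Taking square roots, summing over $I$ and applying Cauchy--Schwarz gives the bound $\sqrt{2\varrho\gamma}$. The bound $2\varrho$ follows from $\|x_{(i)}-t_iu_{(i)}\|\le2t_i$. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem.local}.}
Clearly $\env\max\{g_1,g_2\}\ge\env g_1$. For $x'$ near $x$, continuity gives $g_2(y')<g_1(y')$ at $y':=\prox_{g_1}(x')$. Using $y'$ in the minimum that defines $\env\max\{g_1,g_2\}(x')$ gives the reverse inequality. \qed

\end{document}
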